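# Gradient Perturbation Is Suboptimal for Privately Finding the Closest Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. analyze differentially private gradient descent (DP-GD) through its distance to the solution closest to the initial point. They obtain squared error $\tilde O(p/(n\epsilon)^2)$ and suggest that their theory covers restricted strongly convex objectives, such as under-determined systems. We show that no private algorithm attains this error on that class, and we determine what is attainable. For gradient perturbation and every method calibrated in the same way, the optimal squared error is
$$\min\Big\{1,\ \Big(\frac{\sqrt{p\log(1/\delta)}}{n\epsilon}\Big)^{2/3},\ \frac{p}{n\epsilon}\Big\}.$$
Once $n\epsilon\ge p^3$, the rate $p/(n\epsilon)$ is optimal among all algorithms, so approximate privacy is no better than pure privacy. If each individual loss is also convex and smooth, the optimal rate improves to $\sqrt{p\log(1/\delta)}/(n\epsilon)$. Gradient perturbation cannot attain this improvement.

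## 1 Introduction

Models trained on sensitive records can reveal those records, and *differential privacy (DP)* [Dwork et al., 2006] limits this risk. In *private empirical risk minimization (DP-ERM)*, noise is usually added to the output, the objective or the gradients [Chaudhuri et al., 2011; Bassily et al., 2014].

Yu et al. [2020] argue in favor of *gradient perturbation*. Let $x_*$ be the minimizer closest to the initial point. Under their expected curvature condition, their proofs give $\mathbb E\|x_T-x_*\|^2=\tilde O(p/(n\epsilon)^2)$, from which their fast risk bounds follow. They add that the condition holds for the restricted strongly convex objectives that arise in under-determined systems.

Such systems have many minimizers, and the closest one is usually the intended model. Starting from zero, it is the minimum-norm solution. Starting from a public model, it is the smallest update that fits the data. Later work on growth conditions [Asi et al., 2021, 2022; Menart et al., 2024] bounds the excess risk, which cannot distinguish between minimizers. This leaves the following question.

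*How accurately can the closest solution be found privately, and is gradient perturbation the right method?*

We prove three results, summarized in Table 1.

- We find the optimal error, up to constants, over a class of algorithms that contains gradient perturbation. DP-GD with a ridge term attains it in high dimension, with the exponent $2/3$.
- We prove lower bounds for all private algorithms. For large $n$, the optimal error is linear in $p$ even when $\delta>0$.
- We find the optimal error when each loss is convex and smooth. For large $n$, gradient perturbation misses it by a factor of at least order $\sqrt{p/\log(1/\delta)}$.

To our knowledge, these are the first tight bounds for this problem. Every hard objective is a least-squares function on a convex domain.

| Assumption | Algorithms | Squared error | Source |
|---|---|---|---|
| Expected curvature $\nu$ | DP-GD | $O(\alpha^2\log n)$ | Yu et al. |
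| $F$ convex, $\nu$-RSC | Calibrated | $\Theta(R^2\wedge\alpha^{2/3}R^{4/3}\wedge\gamma R)$ | Theorems 1, 2 |
| $F$ convex, $\nu$-RSC | All, $n\epsilon\ge p^3L/(\nu R)$ | $\Theta(\gamma R)$ | Theorems 1, 3 |
| Also convex, smooth losses | Calibrated | As in row 2 | Theorems 1, 2 |
| Also convex, smooth losses | All, $n\epsilon=\tilde\Omega(p\beta/\nu)$ | $\Theta(R^2\wedge\alpha R\wedge\gamma R)$ | Theorem 4 |

*Table 1: Squared distance to the closest solution. The lengths $\alpha,\gamma$ are defined in (1), and $\wedge$ is the minimum. Calibrated algorithms (Definition 3) include gradient perturbation.*

## 2 Preliminary

The domain $\mathcal C\subset\mathbb R^p$ is compact and convex. It contains the initial point $0$ and lies in the ball of radius $R$ around it. A dataset $D$ consists of $n$ differentiable losses $f_i$ with $\|\nabla f_i\|\le L$ on $\mathcal C$. Let $F=\frac1n\sum_i f_i$, let $\mathcal X_*$ be its set of minimizers over $\mathcal C$, and let $x_*$ be the point of $\mathcal X_*$ with the smallest norm. We write $\Pi$ for Euclidean projection.

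**Definition 1 (Restricted strong convexity [Zhang and Yin, 2013]).** $F$ is $\nu$-RSC if, for all $x\in\mathcal C$,
$$\langle\nabla F(x),x-\Pi_{\mathcal X_*}x\rangle\ge\nu\operatorname{dist}(x,\mathcal X_*)^2 .$$
A dataset is *admissible* if $F$ is convex and $\nu$-RSC.

As in the theorems of Yu et al., the assumptions concern $F$. We say explicitly when individual losses are convex.

**Definition 2 (Differential privacy).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all events $S$ and all datasets $D,D'$ differing in one record.

Privacy is required on all datasets, and accuracy on admissible ones. The algorithm knows $\mathcal C,\nu,L$ and $R$. The *error* of an output $\hat x$ is $\|\hat x-x_*\|^2$.

**Definition 3 (Calibrated algorithm).** An algorithm is *calibrated* if its output law depends only on $F$, and the inequality in Definition 2 holds for any two convex objectives with $\sup_{\mathcal C}\|\nabla F-\nabla F'\|\le2L/n$.

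Full-batch gradient perturbation is calibrated, with any step sizes, momentum, regularizer, averaging or number of steps. So is standard output perturbation of a ridge minimizer.

We assume $p\ge24$, $\nu R\le L$, $\epsilon\le1$ and $0<\delta\le(\epsilon/100)^2$. All implied constants are absolute. Define
$$\alpha=\frac{L\sqrt{p\log(1/\delta)}}{\nu n\epsilon},\qquad \gamma=\frac{Lp}{\nu n\epsilon},\qquad \mathcal E=R^2\wedge\alpha^{2/3}R^{4/3}\wedge\gamma R. \tag{1}$$

Besides basic composition, we use three standard facts.

- **Gaussian mechanism** [Bun and Steinke, 2016]. Let $\sigma=5L\sqrt{\log(1/\delta)}/(n\epsilon)$. Answering $T$ adaptive queries of $\ell_2$-sensitivity $2L/n$ with noise $\mathcal N(0,T\sigma^2I)$ is $(\epsilon,\delta)$-DP.
- **Exponential mechanism** [McSherry and Talwar, 2007]. If a score $Q$ has pointwise sensitivity $s$, sampling proportionally to $e^{-\epsilon Q/(2s)}$ is $(\epsilon,0)$-DP.
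- **Group privacy.** Applying Definition 2 along $\ell$ steps gives parameters $(\ell\epsilon,\ \ell e^{\ell\epsilon}\delta)$.

## 3 Main Results

We first describe the geometry and give two algorithms. We then prove the lower bounds, and finally treat convex smooth losses.

### 3.1 The Closest Solution

Let $N_{\mathcal C}(x)$ be the normal cone at $x$, and define
$$\operatorname{res}_F(x)=\operatorname{dist}(-\nabla F(x),N_{\mathcal C}(x)).$$
This residual vanishes on $\mathcal X_*$. It satisfies $|\operatorname{res}_F(x)-\operatorname{res}_{F'}(x)|\le\|\nabla F(x)-\nabla F'(x)\|$.

**Lemma 1.** For an admissible dataset and every $x\in\mathcal C$,
$$\nu\operatorname{dist}(x,\mathcal X_*)\le\operatorname{res}_F(x), \tag{2}$$
$$\|x-x_*\|^2\le\|x\|^2-\|x_*\|^2+2R\operatorname{dist}(x,\mathcal X_*). \tag{3}$$

*Proof.* Let $\bar x=\Pi_{\mathcal X_*}x$. Every $\xi\in N_{\mathcal C}(x)$ has $\langle\xi,x-\bar x\rangle\ge0$. Hence $\|\nabla F(x)+\xi\|\,\|x-\bar x\|\ge\nu\|x-\bar x\|^2$, which gives (2).

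For (3), write $\|x-x_*\|^2=\|x\|^2-\|x_*\|^2-2\langle x_*,x-x_*\rangle$. Since $x_*$ is the projection of $0$ onto $\mathcal X_*$, we have $\langle x_*,\bar x-x_*\rangle\ge0$. Thus $\langle x_*,x-x_*\rangle\ge-R\|x-\bar x\|$. ∎

Inequality (3) expresses the classical Hölder continuity of projections: moving a convex set by $h$ moves its closest point by $O(\sqrt{Rh})$.

### 3.2 Utility Guarantees

**Algorithm 1: Projected DP-GD.** The inputs are an objective $G$, a coefficient $\mu$ and a bound $M\ge\sup_{\mathcal C}\|\nabla G\|$.

1. Set $x_1=0$ and $T=\lceil M^2/(p\sigma^2)\rceil$.
2. For $t=1,\dots,T$, draw $z_t\sim\mathcal N(0,T\sigma^2I)$ and set $x_{t+1}=\Pi_{\mathcal C}\big(x_t-\frac{\nabla G(x_t)+z_t}{\mu(t+1)}\big)$.
3. Return $x_{T+1}$.

**Lemma 2.** If $G$ is $\mu$-RSC, then $\mathbb E\operatorname{dist}(x_{T+1},\arg\min_{\mathcal C}G)^2\le50\alpha^2\nu^2/\mu^2$.

*Proof.* Let $a_t$ be the expected squared distance at step $t$, and let $V=M^2+pT\sigma^2$. Comparing $x_{t+1}$ with the minimizer nearest to $x_t$ gives
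$$a_{t+1}\le\frac{t-1}{t+1}a_t+\frac{V}{\mu^2(t+1)^2}.$$
Multiply by $t(t+1)$ and sum. This gives $a_{T+1}\le V/(\mu^2T)\le2p\sigma^2/\mu^2$. ∎

Taking $G=F$ shows that DP-GD approaches *some* solution with squared error $O(\alpha^2)$. This part of the analysis of Yu et al. does extend to RSC objectives. The closest solution is harder to find.

**Theorem 1.** Each of the following algorithms is calibrated and $(\epsilon,\delta)$-DP. On admissible datasets:

1. Algorithm 1 with $G=F+\frac\lambda2\|x\|^2$, $\mu=\lambda=\nu(\alpha/R)^{2/3}$ and $M=L+\lambda R$ has expected error at most $104\,\alpha^{2/3}R^{4/3}$.
2. An $(\epsilon,0)$-DP exponential mechanism has expected error at most $23\,\gamma R$.

Since returning $0$ has error at most $R^2$, expected error $O(\mathcal E)$ is attainable.

*Proof.* For the first algorithm, let $x_\lambda$ minimize $G$ over $\mathcal C$. Then $\|x_\lambda\|\le\|x_*\|$ and $\operatorname{res}_F(x_\lambda)\le\lambda R$. Lemma 1 gives $\|x_\lambda-x_*\|^2\le2\lambda R^2/\nu$. Since $G$ is $\lambda$-strongly convex, Lemma 2 bounds the expected error by
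$$4\lambda R^2/\nu+100\alpha^2\nu^2/\lambda^2=104\,\alpha^{2/3}R^{4/3}.$$

For the second algorithm, define for $y\in\mathbb R^p$
$$Q(y)=\inf_{x\in\mathcal C}\Big\{\|x\|^2+\frac{2R}{\nu}\operatorname{res}_F(x)+\|y-x\|^2\Big\}.$$
Its sensitivity is at most $4RL/(\nu n)$. Sample $y$ with density proportional to $e^{-Q(y)/\tau}$, where $\tau=8RL/(\nu n\epsilon)$. This is integrable on every dataset because $Q(y)\ge\operatorname{dist}(y,\mathcal C)^2$.

On an admissible dataset, Lemma 1 and the choice $x=x_*$ give, respectively,
$$\tfrac12\|y-x_*\|^2\le Q(y)-\|x_*\|^2\le\|y-x_*\|^2.$$
Therefore
$$\mathbb E\,e^{\|y-x_*\|^2/(4\tau)}\le\frac{\int e^{-\|y\|^2/(4\tau)}dy}{\int e^{-\|y\|^2/\tau}dy}=2^p.$$
Jensen's inequality bounds the expected error by $4p\tau\log2\le23\gamma R$.

The privacy of both algorithms uses only $\|\nabla F-\nabla F'\|\le2L/n$. ∎

### 3.3 Lower Bound for Gradient Perturbation

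Each lower bound encodes a random word in $x_*$. Set
$$b=\frac{\log(1/\delta)}4\wedge\frac p{12},\qquad \ell=2\Big\lfloor\frac b{2\epsilon}\Big\rfloor,\qquad q=4+\Big\lceil\frac b{\log2}\Big\rceil,$$
$$N=\Big\lfloor\frac p{3q}\Big\rfloor,\qquad \Gamma=\frac{\ell L}{\nu n}.$$
Then $b\ge2$, $b\le q\le4b$, $N\ge1$ and $N\ell\le p/\epsilon$. Moreover,
$$N\Gamma\asymp\gamma,\qquad \sqrt N\,\Gamma\asymp\alpha\wedge\gamma. \tag{4}$$
Replacing $\alpha$ by $\alpha\wedge\gamma$ changes none of our lower bounds, because $\gamma^\theta R^{2-\theta}\ge R^2\wedge\gamma R$ for $\theta\in[0,1]$.

Group privacy over $\ell$ steps has parameters at most $(b,1/100)$, since $\ell e^b\delta\le e^{2b}\delta/\epsilon\le\sqrt\delta/\epsilon$.

Fix an alphabet $\mathcal V$ of $2^{q-1}\ge8e^b$ unit vectors in $\mathbb R^q$ at pairwise distance at least $1/2$. To construct it, take a maximal $1/2$-separated subset of the unit ball of $\mathbb R^{q-1}$. By volume it has at least $2^{q-1}$ points, which we lift to the upper hemisphere.

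**Lemma 3.** For $v\in\mathcal V^m$, let $P_v$ be the law of an estimate $\hat v$. Suppose $P_v(S)\le e^bP_{v'}(S)+1/8$ whenever $v,v'$ differ in one symbol. Then, for some $v$,
$$P_v\big(\|\hat v-v\|^2\ge m/32\big)\ge1/2 .$$

*Proof.* Draw $v$ uniformly. Compare $P_v$ with the law obtained by replacing $v_i$ with a fixed symbol. The open balls of radius $1/4$ around the symbols are disjoint, so
$$\Pr[\|\hat v_i-v_i\|<1/4]\le e^b/|\mathcal V|+1/8\le1/4.$$
By Markov's inequality, with probability at least $1/2$, at least half the symbols have error at least $1/4$. ∎

**Example 1 (A tilted solution set).** Fix $m\ge1$ and $0<h\le r/4$, and let $a=\sqrt{rh/(2m)}$. The variables are scalars $w,s$ and vectors $u_1,\dots,u_m\in\mathbb R^q$. The domain is
$$0\le w\le2r,\qquad |s|\le h,\qquad \|u_i\|\le a.$$
For $v\in\mathcal V^m$, define
$$\phi_v(u)=\frac h{ma}\sum_i\langle v_i,u_i\rangle,\qquad F_v=\frac{3\nu}2\big[(w-r-s)^2+(s+\phi_v(u))^2\big].$$

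**Lemma 4.** The domain contains $0$ and lies in the ball of radius $3r$. The function $F_v$ is convex, $12\nu$-smooth and $\nu$-RSC, with $\|\nabla F_v\|\le8\nu r$ on the domain. Its closest solution has $u=av$. If $v,v'$ differ in one symbol, then on the domain
$$\|\nabla F_v-\nabla F_{v'}\|\le9\nu\frac hm+17\nu\sqrt{\frac{h^3}{rm}}. \tag{5}$$

*Proof.* We have $|\phi_v|\le h$ and $\|\nabla\phi_v\|=\sqrt{2h/r}\le1$. Put $e_1=w-r-s$ and $e_2=s+\phi_v$. Then $|e_1|\le5r/4$, $|e_2|\le2h$, and
$$\nabla F_v=3\nu\big[e_1(1,-1,0)+e_2(0,1,\nabla\phi_v)\big].$$
This gives the gradient and smoothness bounds. The radius bound follows from $\|u\|^2\le rh/2$.

For every feasible $u$, the point $(r-\phi_v,-\phi_v,u)$ is a feasible zero of $F_v$. Hence
$$\operatorname{dist}(x,\mathcal X_*)^2\le(e_1+e_2)^2+e_2^2\le3(e_1^2+e_2^2).$$
Also $\langle\nabla F_v(x),x-\Pi_{\mathcal X_*}x\rangle=3\nu(e_1^2+e_2^2)$, which proves RSC.

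On $\mathcal X_*$, the squared norm is the strictly convex function $(r-\phi_v)^2+\phi_v^2+\|u\|^2$. At $u=av$, its gradient in $u_i$ is
$$2\Big(a-\frac{(r-2h)h}{ma}\Big)v_i.$$
The coefficient is nonpositive because $(r-2h)h\ge ma^2$. Thus $u=av$ satisfies the optimality condition on each ball.

Changing one symbol changes $\phi_v$ by at most $2h/m$ and $\nabla\phi_v$ by at most $2\sqrt{2h/(rm)}$. Substituting into the gradient formula gives (5). ∎

**Theorem 2.** There is a domain on which every calibrated algorithm has error $\Omega(\mathcal E)$, with probability at least $1/2$, on some admissible dataset. Each loss in this dataset is a convex, $12\nu$-smooth quadratic.

*Proof.* Use Example 1 with
$$m=N,\qquad r=R/16,\qquad h=\tfrac1{40}\min\{r,\ N\Gamma,\ (N\Gamma^2r)^{1/3}\}.$$
Here and below, the domain fixes unused coordinates at zero. Let the dataset consist of $n$ copies of $F_v$, whose gradient has norm at most $L/2$.

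By (5), changing one symbol changes the gradient by at most $\nu\Gamma/2=\ell L/(2n)$. Interpolate linearly between the two objectives in $\ell$ steps. Every intermediate objective is convex, so Definition 3 and group privacy verify the hypothesis of Lemma 3 for $\hat v=\hat u/a$.

The error is therefore at least $a^2N/32=rh/64$ with probability at least $1/2$. By (4), this is $\Omega(\mathcal E)$. ∎

**Remark 1.** On these datasets, a sampled gradient equals the full gradient. The bound therefore also applies to DP-SGD with noise of standard deviation $\Omega(\sigma\sqrt T)$, as prescribed by Yu et al.

**Remark 2.** The shape of the domain is inessential in Theorem 2. Consider the Moreau envelope
$$\tilde F_v(x)=\min_{y\in\mathcal C}\{F_v(y)+\tfrac\nu2\|x-y\|^2\}.$$
It is convex and $\nu$-smooth on $\mathbb R^p$ and has the same minimizers. It is at least $\frac\nu4\operatorname{dist}(x,\mathcal X_*)^2$, so it is $(\nu/4)$-RSC. Strong convexity of the inner problem gives $\|\nabla\tilde F_v-\nabla\tilde F_{v'}\|\le\sup_{\mathcal C}\|\nabla F_v-\nabla F_{v'}\|$. Thus the theorem holds on the Euclidean ball with convex smooth losses, up to constants in $\nu$ and $L$.

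### 3.4 Lower Bound for All Private Algorithms

A general algorithm can inspect individual records. We must therefore realize nearby objectives by nearby datasets. The losses in this section are quadratic, but need not be individually convex.

**Theorem 3.** In each case below, there is a domain on which every $(\epsilon,\delta)$-DP algorithm has the stated error, with probability at least $1/2$, on some admissible dataset with $12\nu$-smooth $F$.

1. If $n\epsilon\ge p$, the error is $\Omega(R^2\wedge\alpha^{4/5}R^{6/5}\wedge\gamma R)$.
2. If $n\epsilon\ge e^{2p}$, the error is $\Omega(\mathcal E)$.

In particular, the minimax error is $\Theta(\gamma R)$ whenever $n\epsilon\ge p^3L/(\nu R)$.

*Proof.* **Case 1.** Choose $m\le N$ and let $k=\lfloor N/m\rfloor$. Sum $k$ copies of Example 1 on disjoint coordinates, each with its own word, using
$$r=\frac R{16\sqrt k},\qquad h=\tfrac1{40}\min\{r,\ m\Gamma,\ (\Gamma^2r)^{1/3}\}.$$
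They occupy $k(2+mq)\le p$ coordinates. Their sum is $\nu$-RSC, and its closest solution is determined copy by copy. Expand each copy as
$$F_v=\frac{3\nu}2\big[(w-r-s)^2+s^2\big]+\sum_{i=1}^m\frac{3\nu h}{ma}\,s\langle v_i,u_i\rangle+\frac{3\nu}2\phi_v^2 .$$

The first term does not depend on $v$. Include its sum over all copies in every record. This contributes a gradient of norm at most $8\nu r\sqrt k\le L/2$.

Each of the remaining $m+1$ terms has a gradient of norm at most
$$3\nu\big(h/m+\sqrt{2h^3/r}\big)\le\nu\Gamma/4.$$
Give each such term its own $\ell/2$ records, and add it to them with weight $2n/\ell$. All gradients then have norm at most $L$, and the average loss is the required objective. We use $k(m+1)\ell/2\le N\ell\le n$ records for these terms.

Changing one symbol affects one cross term and one square term, hence at most $\ell$ records. Lemma 3, applied to all $km$ symbols, gives error at least $krh/64$. With $\bar\alpha=\sqrt N\Gamma$, this has order
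$$R\min\{R,\ \sqrt m\,\bar\alpha,\ (\bar\alpha^2R/m)^{1/3}\}.$$
Choose $m=N\wedge\lceil(R/\bar\alpha)^{2/5}\rceil$ and apply (4) to obtain the claim.

If $n\epsilon\ge p^3L/(\nu R)$, then $R\ge p^2\gamma$. Since $\alpha\ge\gamma/\sqrt p$, the bound is $\Omega(\gamma R)$, matching Theorem 1.

**Case 2.** Use the objectives from Theorem 2. Form a graph on $\mathcal V^N$ by joining words that differ in one symbol. It has $E\le2^{2p/3}$ edges. Fix a root $o$, a spanning tree and edge orientations. For an edge $e=(v,v')$, let $g_e=F_{v'}-F_v$, so that $\|\nabla g_e\|\le\ell L/(2n)$.

Put $K=\lceil10e^b\rceil$. For each word $v$, draw an integer flow $X^v$ of value one from $o$ to $v$, as follows. Its values on non-tree edges are independent and uniform on $\{1,\dots,K\}$. Conservation determines the values on tree edges, which have magnitude at most $KE+1$.

To turn a flow $X$ into a dataset, reserve $\ell(KE+2)$ positions for each edge. This requires at most $e^{2p}/\epsilon\le n$ positions. In the first $\ell|X_e|$ positions of edge $e$, place the loss
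$$F_o+\operatorname{sign}(X_e)\,\frac n\ell\,g_e.$$
Place $F_o$ everywhere else. All gradients have norm at most $L$. For the flow $X^v$, the average loss is $F_o+\sum_eX^v_eg_e=F_v$.

Let $v,v'$ be adjacent. Sending one more unit from $v$ to $v'$ changes $\ell$ records and gives a flow from $o$ to $v'$. At most one non-tree value shifts, by one. The resulting law is therefore within total variation $1/K$ of the law of $X^{v'}$. Hence the output laws satisfy
$$P_v(S)\le e^b\big(P_{v'}(S)+1/K\big)+1/100\le e^bP_{v'}(S)+1/8.$$
Lemma 3 gives error $\Omega(\mathcal E)$ as before. Averaging over the flow yields a fixed hard dataset. ∎

**Remark 3.** The lengths $\alpha,\gamma$ depend on $L$ and $n$ only through $L/n$. Case 2 thus shows that no guarantee stated in these lengths and $R$ can improve on Theorem 1 for all sample sizes.

### 3.5 Optimal Error for Convex Smooth Losses

Now suppose each loss is convex and $\beta$-smooth on $\mathbb R^p$, with $\beta\ge12\nu$. Theorem 2 still applies to calibrated algorithms. Other algorithms can use the fact that each individual gradient is constant on the solution set.

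**Algorithm 2.** Set $h=40\alpha$ and $\rho=\sqrt{Rh}$.

1. Obtain $x_0$ from Algorithm 1 with $G=F$, $\mu=\nu$ and $M=L$.
2. Release $g=\nabla F(x_0)+\mathcal N(0,\sigma^2I)$.
3. Call an admissible dataset $D'$ of convex $\beta$-smooth losses *consistent* if $\operatorname{dist}(x_0,\mathcal X'_*)\le h$ and $\|\nabla F'(x_0)-g\|\le\nu h$.
4. Take a $\rho$-net of $\mathcal C$ with at most $(1+2R/\rho)^p$ points. For each net point $y$, let $S(y)$ be the fewest record changes that turn $D$ into a consistent dataset with $\|x'_*-y\|\le\rho$. Set $S(y)=n$ if there is none.
5. Return a net point with probability proportional to $e^{-\epsilon S(y)/2}$.

**Lemma 5.** If two consistent datasets differ in at most $n\nu/(2\beta)$ records, then $\|x_*-x'_*\|^2\le12Rh$.

*Proof.* For $x,y\in\mathcal X_*$, cocoercivity and optimality give
$$\frac1{n\beta}\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\langle\nabla F(x)-\nabla F(y),x-y\rangle\le0.$$
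So each $\nabla f_i$ is constant on $\mathcal X_*$. By smoothness and consistency, every $x$ satisfies
$$\|\nabla f_i(x)-\nabla f_i(x_0)\|\le\beta\big(\operatorname{dist}(x,\mathcal X_*)+h\big).$$
The same holds for the losses of $D'$, with $\mathcal X'_*$ in place of $\mathcal X_*$.

By symmetry, assume $\|x'_*\|\le\|x_*\|$. Let $d=\operatorname{dist}(x'_*,\mathcal X_*)$. Consistency gives $\|\nabla F(x_0)-\nabla F'(x_0)\|\le2\nu h$. Common records cancel in $F-F'$, and $\operatorname{res}_{F'}(x'_*)=0$. Thus (2) gives
$$\nu d\le\|\nabla F(x'_*)-\nabla F'(x'_*)\|\le2\nu h+\frac\nu{2\beta}\big[\beta(d+h)+\beta h\big].$$
It follows that $d\le6h$, and (3) completes the proof. ∎

**Theorem 4.** Suppose each loss is convex and $\beta$-smooth, and $n\epsilon\ge C(\beta/\nu)\,p\log(2+R/\alpha)$ for a sufficiently large constant $C$. Let $\mathcal E'=R^2\wedge\alpha R\wedge\gamma R$.

1. Some $(\epsilon,\delta)$-DP algorithm has error $O(\mathcal E')$, with probability at least $0.9$, on every admissible dataset.
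2. On some domain, every $(\epsilon,\delta)$-DP algorithm has error $\Omega(\mathcal E')$, with probability at least $1/2$, on some admissible dataset.

*Proof.* **Upper bound.** Theorem 1 and Markov's inequality handle the terms $R^2$ and $\gamma R$. It remains to attain $\alpha R$.

For fixed $(x_0,g)$, the family of consistent datasets does not depend on $D$. Hence $S$ has sensitivity one, and Algorithm 2 is $(3\epsilon,2\delta)$-DP. Running it with $(\epsilon/3,\delta/2)$ changes only constants.

By Lemma 2 and Markov's inequality, $D$ is consistent except with probability $(50+25)/1600<0.05$. In that event some net point has score zero, so
$$\Pr\Big[S(y)>\frac{n\nu}{2\beta}\Big]\le(1+2R/\rho)^p\,e^{-n\epsilon\nu/(4\beta)}\le0.05.$$
Outside these failures, Lemma 5 gives $\|y-x_*\|^2\le(1+\sqrt{12})^2Rh\le800\,\alpha R$.

**Lower bound.** Set $r=R/16$, $h=\frac18(r\wedge\sqrt N\Gamma)$ and $\theta=\sqrt{h/r}$. Use scalars $w,s$ and vectors $y,u\in\mathbb R^{Nq}$, with the domain
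$$0\le w\le2r,\qquad \|y\|\le h,\qquad \|\theta u\|\le h,\qquad \|y-\theta u\|\le s\le2h.$$
It contains $0$ and lies in the ball of radius $R$. A record $z\in\mathbb R^{Nq}$ has the convex, $8\nu$-smooth loss
$$f(x;z)=2\nu\big[(w-r-s)^2+\|y-z\|^2\big].$$

Encode each symbol $v_i$ by $\ell$ records equal to $nhv_i/(\ell\sqrt N)$ in block $i$ and zero elsewhere. Set the remaining records to zero. Then $\|z\|\le L/(8\nu)$, so $\|\nabla f\|\le8\nu r+4\nu\|z\|\le L$. The mean record is $\bar z=hv/\sqrt N$.

The solutions are the feasible points with $y=\bar z$ and $w=r+s$. Given a feasible $x$, put $e_1=|w-r-s|$, $e_2=\|y-\bar z\|$ and $s'=\max\{s,\|\bar z-\theta u\|\}$. The point $(r+s',s',\bar z,u)$ is a solution, and $|s'-s|\le e_2$. Hence
$$\nu\operatorname{dist}(x,\mathcal X_*)^2\le4\nu(e_1^2+e_2^2)=\langle\nabla F(x),x-\Pi_{\mathcal X_*}x\rangle,$$
so the dataset is admissible.

Let $u_*=\bar z/\theta$, whose norm is $r\theta$. Every solution has $s\ge\theta\|u-u_*\|$, and therefore
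$$(r+s)^2+\|u\|^2\ge r^2+\|u_*\|^2+2(r\theta-\|u_*\|)\|u-u_*\|=r^2+\|u_*\|^2.$$
Thus $x_*=(r,0,\bar z,u_*)$, where $u_*=\sqrt{rh/N}\,v$. Changing one symbol changes $\ell$ records. Lemma 3 gives error at least $rh/32$, which is $\Omega(\mathcal E')$ by (4). ∎

### 3.6 Discussion

*The cost of calibration.* Take $L=\nu=R=1$ and $\beta=12$. For $n\epsilon\ge p^2$ and $\log(1/\delta)\le p$, with $p$ large, the best calibrated algorithm has error $\Theta(p/(n\epsilon))$ on convex smooth losses. The optimum is $\Theta(\sqrt{p\log(1/\delta)}/(n\epsilon))$. Yu et al. count it as an advantage that gradient perturbation needs only a Lipschitz bound for privacy. Here that property is the obstacle: it forces the algorithm to hide tilts of the solution set that changing one convex record cannot produce.

*Earlier lower bounds.* The strongly convex bounds of Bassily et al. [2014] and Steinke and Ullman [2016] have order at most $\alpha^2$. Linear dependence on $p$ under approximate privacy was known for the excess risk of nonconvex objectives [Ganesh et al., 2022]. In Theorem 3 it occurs with a convex quadratic objective. Menart and Nikolov [2025] also study a restricted class of private gradient methods, but bound their running time. Theorem 2 allows unlimited running time.

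*Borrowed ideas.* Lemma 3 is a blockwise packing argument [Hardt and Talwar, 2010], with the group size chosen as in Steinke and Ullman [2016]. The random flows are in the spirit of split-and-mix protocols [Ishai et al., 2006]. The last step of Algorithm 2 is an inverse sensitivity mechanism [Asi and Duchi, 2020]. Constancy of the gradient on a convex solution set goes back to Mangasarian [1988]. The low sensitivity of gradient differences is used by Arora et al. [2023].

## 4 Conclusion

Under restricted strong convexity, the $1/n^2$ guarantee holds for the distance to the solution set but fails for the closest solution. We determined the optimal error for calibrated algorithms at every sample size, and for all algorithms at large sample sizes, with and without convex smooth losses.

Three questions remain open. For unrestricted algorithms at moderate sample sizes, Theorems 1 and 3 leave a gap between the exponents $2/3$ and $4/5$. For individually convex but nonsmooth losses, our bounds leave a gap between $\alpha R$ and $\gamma R$. Finally, we do not give efficient implementations of the two exponential mechanisms.
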